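# On the Second-Order Term of the Minimax Risk over Convex Sets

Claude

*Autonomous unpublished manuscript*

The mean of a Gaussian vector with independent components is to be estimated under a convex constraint. We study the amount by which the minimax risk falls below the risk of the unbiased estimator, and ask when the van Trees inequality gives this amount up to a constant factor, uniformly in the dimension and the noise level. For equal variances it does so on every convex body, and the answer is expressed through the Dirichlet eigenvalues of sections of the body. For arbitrary variances and constraints defined by a given Banach norm, it does so if and only if the norm is K-convex.

Key words: Gaussian noise, convex body, second-order minimax risk, van Trees inequality, Dirichlet eigenvalue, K-convexity.

## 1 Introduction

Consider the observations

$$Y_k=\theta_k+\epsilon\sigma_k\xi_k,\qquad k=1,\dots,n. \tag{1}$$

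The vector $\xi$ is standard Gaussian, the numbers $\epsilon,\sigma_k>0$ are known, and $\theta$ belongs to a convex body $\Theta\subset\mathbb R^n$, that is, a compact convex set with interior points. The unbiased estimator $Y$ has risk $\epsilon^2\tau$, where $\tau=\sum\sigma_k^2$. Write the minimax risk as

$$r_\epsilon=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbf E_\theta|\hat\theta-\theta|^2=\epsilon^2\tau-\Delta_\epsilon. \tag{2}$$

We call $\Delta_\epsilon$ the *second-order term*. It measures what knowledge of the constraint is worth.

For a fixed regular domain and $\sigma_k\equiv1$, the work of Levit [14], Berkhin and Levit [3] and Bickel [4] gives

$$\Delta_\epsilon=4\lambda(\Theta)\epsilon^4(1+o(1)),\qquad\epsilon\to0, \tag{3}$$

where $\lambda$ is the lowest Dirichlet eigenvalue of the Laplacian. This relation is not uniform in the body or in its dimension.

For ellipsoids, Belitser and Levit [2, Proposition 1] obtained a uniform result, which includes the case $n=\infty$, $\tau<\infty$. They compared the van Trees bound with the risk of Pinsker's linear filter [16], and their comparison determines $\Delta_\epsilon$ within the factor $\pi^2$. Further expansions for ellipsoids are given in [1].

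On more general sets, known results describe $r_\epsilon$ itself up to constant or logarithmic factors [9], [12]. For equal variances, Neykov [15] determined its order on every bounded convex set. Such results give no information on $\Delta_\epsilon$ when it is small compared with $\epsilon^2\tau$.

We ask whether the accuracy of the van Trees bound found in [2] persists on sets where linear estimators fail. For $\sigma_k\equiv1$ it always does. We prove that, for every convex body and every $\epsilon$,

$$\Delta_\epsilon\asymp\inf_F\big\{\epsilon^2\operatorname{codim}F+\epsilon^4\lambda(\Theta\cap F)\big\}, \tag{4}$$

where $F$ runs over affine subspaces and the constants are absolute (Theorem 2). For unequal variances the answer depends on the norm defining $\Theta$, and the necessary and sufficient condition is K-convexity (Theorem 3). We begin with a converse to the van Trees inequality (Theorem 1), which also gives a dimension-free remainder in (3).

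## 2 The van Trees inequality and its converse

Put $\Sigma=\epsilon^2\operatorname{diag}(\sigma_k^2)$, and let $\preceq$ denote the order of quadratic forms. If a random vector $X$, with law $\nu$, has density $w^2$ with $w\in H^1(\mathbb R^n)$, its Fisher information is

$$J(X)=J(\nu)=4\int\nabla w\nabla w^T.$$

To include priors concentrated on sections of $\Theta$, we use a dual description (cf. [11, Section 4.4]). Call a matrix $C\succeq0$ a *dispersion* of $X$ if

$$\big(\mathbf E\langle\nabla f(X),Cz\rangle\big)^2\le z^TCz\;\mathbf Ef(X)^2 \tag{5}$$

for all $z$ and all bounded $f$ with bounded continuous gradient. For nonsingular $C$, this means that $J(X)$ exists and $J(X)\preceq C^{-1}$. Two familiar rules hold.

(a) If $X$ has dispersion $C$, then $AX+b$ has dispersion $ACA^T$. In particular, $N(0,C)$ has dispersion $C$.

(b) Dispersions of independent vectors add.

Rule (a) is the chain rule. For (b), represent the functional in (5) for each $X_i$ as $\mathbf Ef(X_i)\rho_i(X_i)$. The variables $\rho_i(X_i)$ are centred and independent, and their sum represents the functional for $X_1+X_2$.

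By the Rayleigh principle,

$$\inf\{\operatorname{tr}J(\nu):\ \nu(\Theta)=1\}=4\lambda(\Theta). \tag{6}$$

For a prior $\mu$ on $\Theta$, let $p$ be the marginal density of $Y$ and let $J_\mu=J(Y)$. The posterior mean is $y+\Sigma\nabla\log p(y)$. Brown's identity [7] and the minimax theorem give

$$\Delta_\epsilon=\min_\mu\operatorname{tr}(\Sigma^2J_\mu). \tag{7}$$

If $\mu$ has dispersion $C$, then $J_\mu\preceq(C+\Sigma)^{-1}$ by (b). This is the matrix van Trees inequality [10] for model (1). The best bound it can provide is

$$\Delta_\epsilon\le V_\epsilon:=\inf_C\Phi(C),\qquad \Phi(C)=\operatorname{tr}\big(\Sigma^2(C+\Sigma)^{-1}\big), \tag{8}$$

where $C$ runs over the dispersions of all priors on $\Theta$. Note that

$$\Phi(C)\le s\,\Phi(sC),\qquad s\ge1. \tag{9}$$

A least favourable prior need not have a density. The next result shows that the smoothness which the noise gives to $Y$ can nevertheless be reproduced inside $\Theta$.

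**Theorem 1.** *Let $\mu$ be any prior on a convex body $\Theta$ such that $J_\mu\preceq q\Sigma^{-1}$, where $0<q<1$. Then there is a prior $\nu$ on $\Theta$ with*

$$J(\nu)\preceq(1-q^{1/3})^{-3}J_\mu. \tag{10}$$

*Proof.* After a linear change of variables we may assume $\Sigma=I$. Write $J=J_\mu$. For $t\ge1$, let $p_t$ be the density of $Y_t=\theta+\sqrt t\,\xi$, and put

$$J_t=J(Y_t),\qquad H_t=-\nabla^2\log p_t,\qquad m_t(y)=y+t\nabla\log p_t(y).$$

Being a posterior mean, $m_t$ takes values in $\Theta$. Its derivatives are multiples of posterior cumulants and are therefore bounded. Together with the Gaussian tails of $p_t$, this justifies the integrations by parts below.

By the heat equation, $u=\langle z,\nabla\log p_t\rangle$ satisfies $\partial_tu=\frac12\operatorname{div}\nabla u+\langle\nabla\log p_t,\nabla u\rangle$. This yields the classical identity

$$\frac d{dt}\,z^TJ_tz=\frac d{dt}\int u^2p_t=-\int|\nabla u|^2p_t=-\mathbf E|H_t(Y_t)z|^2. \tag{11}$$

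Thus $J_t$ decreases, and it tends to zero because $J_t\preceq I/t$.

Let $T$ be independent of $(\theta,\xi)$, with density $t^{-2}$ on $[1,\infty)$. Define

$$X=m_T(Y_T),\qquad D=TH_T(Y_T),\qquad R=-\nabla\log p_T(Y_T).$$

Then $X\in\Theta$ and, by (11),

$$\mathbf ED^2=J,\qquad \mathbf ER=0,\qquad \mathbf ERR^T\preceq J. \tag{12}$$

Since $\nabla m_t=I-tH_t$, integration by parts gives

$$\mathbf E\langle\nabla f(X),z-Dz\rangle=\mathbf Ef(X)\langle R,z\rangle. \tag{13}$$

We remove the error $Dz$ by successive corrections. Take independent copies $(X_j,D_j,R_j)$, $j\ge0$, and set

$$s=q^{1/3},\qquad c_j=(1-s)s^j,\qquad \bar X=\sum_{j\ge0}c_jX_j.$$

By convexity, $\bar X\in\Theta$. Let $z_0=z$ and $z_{j+1}=D_jz_j$. The vector $z_j$ depends only on the copies with index less than $j$. Hence (12) gives

$$\mathbf E\,z_{j+1}^TJz_{j+1}\le q\,\mathbf E|z_{j+1}|^2=q\,\mathbf E\,z_j^TJz_j.$$

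It follows that $\mathbf E\,z_j^TJz_j\le q^jz^TJz$ and that $z_j\to0$ in mean square.

Apply (13) to the $j$-th copy, conditionally on all the others:

$$\mathbf E\langle\nabla f(\bar X),z_j-z_{j+1}\rangle=c_j^{-1}\,\mathbf Ef(\bar X)\langle R_j,z_j\rangle.$$

Summation over $j$ gives

$$\mathbf E\langle\nabla f(\bar X),z\rangle=\mathbf Ef(\bar X)\rho,\qquad \rho=\sum_{j\ge0}c_j^{-1}\langle R_j,z_j\rangle.$$

The terms of $\rho$ are martingale differences, so

$$\mathbf E\rho^2\le\sum_{j\ge0}c_j^{-2}q^j\,z^TJz=(1-s)^{-3}z^TJz.$$

By (5), the law of $\bar X$ satisfies (10). □

The factor in (10) tends to one as $q\to0$, which leads to a uniform version of (3).

**Corollary 1.** *Let $\lambda_\sigma$ be the lowest Dirichlet eigenvalue of $-\sum\sigma_k^4\partial_k^2$ in $\Theta$. If some prior on $\Theta$ has Fisher information at most $y\Sigma^{-1}$, where $0<y<1$, then*

$$(1-y^{1/5})^5\le\frac{\Delta_\epsilon}{4\lambda_\sigma\epsilon^4}\le1.$$

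*Proof.* We have $4\lambda_\sigma\epsilon^4=\inf_\nu\operatorname{tr}(\Sigma^2J(\nu))$, so the upper bound follows from (8).

Let $\theta$ have a least favourable law $\mu$, and let $\eta$ be independent of $\theta$ and follow the prior in the hypothesis. Put $s=y^{1/5}$ and let $\mu'$ be the law of $(1-s)\theta+s\eta$. Under $\mu'$ the observation is distributed as $(1-s)Y+s\eta$ plus an independent Gaussian vector. By (a) and (b),

$$J_{\mu'}^{-1}\succeq(1-s)^2J_\mu^{-1}+s^{-3}\Sigma.$$

Theorem 1, applied to $\mu'$ with $q=s^3$, gives a prior with $J(\nu)\preceq(1-s)^{-5}J_\mu$. Now use (7). □

*Remark 1.* Densities of small Fisher information on convex bodies were recently constructed in [8] and [19], in connection with reverse Faber–Krahn inequalities. Those estimates start from measures that are log-concave or satisfy a Poincaré inequality. In Theorem 1 the prior is arbitrary, so it can be taken least favourable.

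## 3 The order of the second-order term

The statements of this section are proved in the Appendix. The letter $c$ denotes absolute positive constants, not always the same.

We start with equal variances. Let $\Pi_L$ be the orthogonal projection onto a linear subspace $L$. Define

$$S_\epsilon=\inf_F\{\epsilon^2\operatorname{codim}F+4\epsilon^4\lambda(\Theta\cap F)\},$$

$$P_\epsilon=\inf_L\{\epsilon^2\operatorname{codim}L+4\epsilon^4\lambda(\Pi_L\Theta)\}.$$

Here $F$ runs over affine subspaces meeting the interior of $\Theta$. Eigenvalues are computed within $F$ or $L$, and the eigenvalue of a point is zero.

**Theorem 2.** *Let $\sigma_k\equiv1$. For every $n$, every convex body $\Theta\subset\mathbb R^n$ and every $\epsilon>0$,*

$$\tfrac18P_\epsilon\le\Delta_\epsilon\le V_\epsilon\le S_\epsilon\le cP_\epsilon. \tag{14}$$

Thus, to within a constant factor in $\Delta_\epsilon$, the squared first eigenfunction of a suitable section is a least favourable prior. No symmetry of $\Theta$ is needed.

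We turn to arbitrary variances. Let $\mathcal X$ be a real Banach space, let $x_1,\dots,x_n\in\mathcal X$ be linearly independent, and put

$$\Theta=\{\theta:\|\theta\|\le1\},\qquad\|\theta\|=\Big\|\sum_k\theta_kx_k\Big\|_{\mathcal X}. \tag{15}$$

Ellipsoids correspond to a Hilbert space $\mathcal X$. By analogy with Pinsker's extremal problem, consider Gaussian priors that satisfy the constraint on average:

$$G_\epsilon=\inf\{\Phi(AA^T):\ A\in\mathbb R^{n\times n},\ \mathbf E\|A\xi\|^2\le1\}.$$

The Gaussian *K-convexity constant* of $\mathcal X$ is the least $K\in[1,\infty]$ such that

$$\mathbf E\Big\|\sum_{k\le n}\xi_k\,\mathbf E[\xi_kf(\xi)]\Big\|_{\mathcal X}^2\le K^2\,\mathbf E\|f(\xi)\|_{\mathcal X}^2 \tag{16}$$

for all $n$ and all square-integrable $f:\mathbb R^n\to\mathcal X$. The space is *K-convex* if $K<\infty$. Pisier's theorem ([17]; [18, Chapter 2]) states that $K=\infty$ if and only if $\mathcal X$ contains a subspace 2-isomorphic to $l_1^N$ for every $N$. The spaces $L_p$ and the Schatten classes are K-convex for $1<p<\infty$.

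**Theorem 3.** (i) *If $K<\infty$, then for every set (15), all $\sigma_k$ and all $\epsilon$,*

$$\frac{G_\epsilon}{4K^2}\le\Delta_\epsilon\le V_\epsilon\le2\pi^2G_\epsilon. \tag{17}$$

*The last two inequalities hold for every $\mathcal X$.*

(ii) *Suppose $\mathcal X$ contains a subspace 2-isomorphic to $l_1^N$, where $N=2^d$, $d\ge1$. Then one can choose $x_k$, $\sigma_k$ and $\epsilon$, with $n=N$, so that $V_\epsilon\ge d\,\Delta_\epsilon/300$.*

*Consequently, each of the ratios $V_\epsilon/\Delta_\epsilon$ and $G_\epsilon/\Delta_\epsilon$ is bounded over all models (1), (15) if and only if $\mathcal X$ is K-convex.*

Since the constants do not depend on $n$, part (i) extends to the infinite-dimensional setting of [2].

**Corollary 2.** *Let $n=\infty$, $\tau<\infty$ and $K<\infty$. Let $(x_k)$ be a basic sequence whose partial-sum projections have norms at most $b$. Let $\Theta$ consist of those $\theta\in l_2$ for which the series in (15) converges and has norm at most one, and let $\Theta_n=\Theta\cap\mathbb R^n$. Then $G_\epsilon=\lim_nG_\epsilon(\Theta_n)$ exists, and*

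$$\frac{G_\epsilon}{4b^2K^2}\le\epsilon^2\tau-r_\epsilon(\Theta)\le2\pi^2G_\epsilon.$$

*Remark 2.* The standard estimate $K(l_1^N)\le c\sqrt{\log N}$ and part (ii) show that the order $K^2$ in (17) cannot be improved. Every $n$-dimensional space has $K\le c\log(n+1)$ [18, Chapter 2]. Hence (17) determines $\Delta_\epsilon$ within a factor $c\log^2(n+1)$ on every symmetric convex body, for all variances.

*Remark 3.* The numerical constants are not claimed to be sharp. The upper bounds on $r_\epsilon$ come from (7), so they are attained by Bayes estimators for which we give no explicit formula.

## 4 Examples

*Example 1: bodies with many symmetries.* Let $\sigma_k\equiv1$, and suppose that the orthogonal symmetries of $\Theta$ have no common nontrivial invariant subspace. This covers the regular simplex, the $l_p$-balls and the Schatten balls, $1\le p\le\infty$. With $y=4\lambda(\Theta)\epsilon^2/n$, we have

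$$\frac{y}{(1+y^{1/3})^3}\le\frac{\Delta_\epsilon}{n\epsilon^2}\le\frac y{1+y}.$$

Indeed, the squared first eigenfunction is invariant, so its Fisher information is scalar and equals $y\Sigma^{-1}$. The upper bound follows from (8).

By concavity of the Bayes risk, a least favourable prior $\mu$ can also be chosen invariant. Then $J_\mu=q\Sigma^{-1}$ with $q=\Delta_\epsilon/(n\epsilon^2)<1$. Theorem 1 and (6) give $y\le q(1-q^{1/3})^{-3}$, which is the lower bound.

The two bounds differ by at most a factor of 4. Along any sequence of such bodies and noise levels, the expansion (3) holds if and only if $\lambda(\Theta)\epsilon^2/n\to0$.

*Example 2: isotropic bodies.* Let $\sigma_k\equiv1$, and let the uniform distribution on $\Theta$ have covariance $vI$. Then

$$\Delta_\epsilon\asymp\frac{n\epsilon^4}{v+\epsilon^2}.$$

The upper bound follows from (14) and the estimate $\lambda(\Theta)\le cn/v$ of [19].

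For the lower bound it suffices to consider subspaces $L$ of dimension $d\ge n/2$ in $P_\epsilon$. Let $g$ be the density of the projected uniform distribution. The Gaussian entropy bound gives $\sup g\ge(2\pi ev)^{-d/2}$, and the Rogers–Shephard inequality gives $\operatorname{vol}(\Pi_L\Theta)\sup g\le\binom nd$. By the Faber–Krahn inequality,

$$\lambda(\Pi_L\Theta)\ge cd\operatorname{vol}(\Pi_L\Theta)^{-2/d}\ge cn/v.$$

For the unit $l_1$-ball we have $v\asymp n^{-2}$, so $\Delta_\epsilon\asymp n^3\epsilon^4$ when $\epsilon\le1/n$. Averaging over its vertices shows that linear estimators gain at most $\Phi(I/n)\le n^2\epsilon^4$. They therefore miss the second-order term by a factor of order $n$.

*Example 3: $L_p$-classes.* Let $(\varphi_k)$ be orthonormal on a probability space, with $|\varphi_k|\le M$. For $a_k>0$ and $1<p<\infty$, put

$$\Theta=\Big\{\theta:\ \Big\|\sum_ka_k\theta_k\varphi_k\Big\|_{L_p}\le1\Big\}.$$

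Let $d_\epsilon$ be the minimax linear risk over the ellipsoid $\sum a_k^2\theta_k^2\le1$. Then, with constants depending only on $p$ and $M$,

$$\Delta_\epsilon\asymp\epsilon^2\tau-d_\epsilon=\min_{\sum a_k^2t_k^2\le1}\ \sum_k\frac{\epsilon^4\sigma_k^4}{t_k^2+\epsilon^2\sigma_k^2}. \tag{18}$$

The equality is Pinsker's formula [2, Theorem 1]. By Theorem 3, it remains to estimate $G_\epsilon$.

If $A=\operatorname{diag}(t_k)$ with $\sum a_k^2t_k^2\le1$, then $\mathbf E\|A\xi\|^2\le M^2\max(p,2)$. With (9), this gives the upper bound.

Conversely, let $\mathbf E\|A\xi\|^2\le1$. Only $AA^T$ matters, so we may take $A=\Sigma^{1/2}B$ with $B\succeq0$. Put $t_k=A_{kk}$. By Jensen's inequality,

$$[(I+B^2)^{-1}]_{kk}\ge[(I+B)^{-2}]_{kk}\ge(1+B_{kk})^{-2}\ge\tfrac12(1+B_{kk}^2)^{-1}.$$

Thus $\Phi(AA^T)$ is at least half the sum in (18), evaluated at $(t_k)$. For $|z|=1$, set $Z=\sum a_k(A\xi)_k\varphi_k$ and $Z'=\sum z_k\xi_k\varphi_k$. Then

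$$\sum_ka_kt_kz_k=\int\mathbf EZZ'\le M\int(\mathbf EZ^2)^{1/2}=M\sqrt{\pi/2}\;\mathbf E\|Z\|_{L_1}\le M\sqrt{\pi/2}.$$

Hence $\sum a_k^2t_k^2\le\pi M^2/2$, and (9) completes the proof of (18).

The trigonometric system is a basis of $L_p$, so for this system Corollary 2 extends (18) to $n=\infty$. Take the Sobolev weights $a_k=k^\alpha$ and $\sigma_k^2=k^{-1-\delta}$, with $\alpha,\delta>0$. The values of $d_\epsilon$ in [2, Examples 1–3] give the following orders as $\epsilon\to0$, for every $1<p<\infty$.

- Case $\alpha>\delta$: $\ \Delta_\epsilon\asymp\epsilon^{4\alpha/(2\alpha-\delta)}$.
- Case $\alpha=\delta$: $\ \Delta_\epsilon\asymp\epsilon^4(\log\epsilon^{-1})^2$.
- Case $\alpha<\delta$: $\ \Delta_\epsilon\asymp\epsilon^4$.

For $p=1$ the uniform relation (18) is false. The construction in the proof of Theorem 3(ii) gives a counterexample with the Walsh system.

## 5 Appendix: Proofs

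For $B\succeq0$, call a density $g$ *$B$-log-concave* if $g(x)e^{x^TBx/2}$ is log-concave. We use two results of Brascamp and Lieb [6]. First, an $I$-log-concave law satisfies $\operatorname{Var}f\le\mathbf E|\nabla f|^2$. Second, the first Dirichlet eigenfunction of a convex body is log-concave.

We also use the slicing theorem of Klartag and Lehec [13] in its functional form. There is an absolute constant $c_0\ge1$ such that every log-concave density $g$ on $\mathbb R^m$ with covariance $C$ satisfies

$$(2\pi e)^{-m/2}\le(\det C)^{1/2}\sup g\le c_0^m. \tag{19}$$

The left inequality is the elementary Gaussian entropy bound. Put $t_0=2\pi ec_0^2$.

The first proposition is of the same kind as the estimates in [8] and [19], and we do not claim it as new. It follows quickly from Theorem 1.

**Proposition 1.** *Let $X\in\Theta$ be $B$-log-concave, with $B$ nonsingular and $\operatorname{Cov}X\succeq\kappa B^{-1}$, $0<\kappa\le1$. Then some prior $\nu$ on $\Theta$ satisfies $J(\nu)\preceq(9/\kappa)^3B$.*

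*Proof.* Assume $B=I$ and put $Y=X+\xi$. The law of $Y$ satisfies the Poincaré inequality with constant 2. The Jacobian of $m(y)=\mathbf E(X\mid Y=y)$ is the posterior covariance $\Gamma(y)$. The posterior is $I$-log-concave, so $0\preceq\Gamma\preceq I$. For $|z|=1$,

$$\kappa\le\mathbf Ez^T\Gamma z+\operatorname{Var}\langle z,m(Y)\rangle\le\mathbf Ez^T\Gamma z+2\mathbf E|\Gamma z|^2\le3\,\mathbf Ez^T\Gamma z.$$

Therefore $J(Y)=I-\mathbf E\Gamma\preceq(1-\kappa/3)I$. Apply Theorem 1 and the inequality $1-q^{1/3}\ge(1-q)/3$. □

Next we allow the hypothesis to fail in a few directions. The variational device in the next two proofs adapts the maximal Gaussian measure position of [5]. That position, and Gaussian-weighted eigenfunctions, are also used in [8].

**Proposition 2.** *Let $X\in\Theta$ be $B$-log-concave, with $B\succeq0$ and covariance $C$. Suppose that $B\succeq\beta C^{-1}$ on a subspace of codimension at most $k$, where $0<\beta\le1$. Then some prior $\nu$ on $\Theta$ has finite Fisher information and satisfies $J(\nu)\preceq c(\beta)B$ on a subspace of codimension at most $2k$. The constant $c(\beta)$ depends only on $\beta$.*

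*Proof.* Assume $\mathbf EX=0$ and $C=I$. We first show that every nonnegative quadratic polynomial $Q$ with Hessian $H$ satisfies

$$\log\mathbf Ee^{-Q(X)}\le-\tfrac12\ell(H),\qquad\ell(H)=\log\det(I+H/t_0). \tag{20}$$

In an eigenbasis of $H$ we have $Q(x)\ge\frac12\sum h_i(x_i-b_i)^2$ for some $b$, where $h_i$ are the eigenvalues. The function

$$\phi(t)=\log\mathbf E\exp\Big\{-\tfrac12\sum_it_i(X_i-b_i)^2\Big\},\qquad t_i\ge0,$$

is convex. Applying (19) to the marginal on the coordinates with $t_i>0$ gives

$$\phi(t)\le-\tfrac12\sum_{i:\,t_i>0}\log(et_i/t_0).$$

For $0<s<1$, set $t_i(s)=\max(h_i,t_0)\mathbf 1\{h_i>st_0\}$. Then $\int_0^1t_i(s)\,ds=h_i$, and Jensen's inequality yields

$$\phi(h)\le-\tfrac12\sum_i\min(1,h_i/t_0)\big(1+\log_+(h_i/t_0)\big)\le-\tfrac12\ell(H).$$

This proves (20).

Put $\kappa=\beta/(2t_0)$. On the cone of nonnegative quadratic polynomials consider

$$\Psi(Q)=\log\mathbf Ee^{-Q(X)}+\tfrac\kappa2\log\det(B+H).$$

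The matrix $B$ has at most $k$ eigenvalues below $\beta$. Let $\Pi$ be the projection onto the corresponding eigenvectors, so that $B_1=B+\Pi\succeq\beta I$. For $Q_0(x)=|\Pi x|^2/2$, Jensen's inequality gives

$$\Psi(Q_0)\ge-\tfrac k2+\tfrac\kappa2\log\det B_1.$$

For arbitrary $Q$,

$$\log\det(B+H)-\log\det B_1\le\log\det(I+H/\beta)\le(t_0/\beta)\,\ell(H).$$

Together with (20), this gives

$$\Psi(Q)\le-\tfrac14\ell(H)+\tfrac\kappa2\log\det B_1.$$

Thus $\ell(H)\le2k$ on the closed set $\{\Psi\ge\Psi(Q_0)\}$.

This set is bounded. Indeed, on it $H$ is bounded and $\mathbf Ee^{-Q(X)}$ is bounded away from zero, so $\min_\Theta Q$ is bounded. The inequality $|\nabla Q|^2\le2\|H\|_{\rm op}Q$ then bounds the remaining coefficients. Hence $\Psi$ has a maximizer $Q$, and $B+H$ is nonsingular at this maximizer.

Let $X'$ have the law of $X$ reweighted by $e^{-Q}$. It is $(B+H)$-log-concave. Adding $\delta\langle z,x-\mathbf EX'\rangle^2/2$ to $Q$ and differentiating at $\delta=0+$ shows that

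$$\operatorname{Cov}X'\succeq\kappa(B+H)^{-1}.$$

By Proposition 1, some prior on $\Theta$ has $J(\nu)\preceq(9/\kappa)^3(B+H)$.

Since $\ell(H)\le2k$ and $\log8>2$, we have $H\preceq7t_0I$ on a subspace of codimension at most $k$. On its intersection with the subspace in the hypothesis, $B+H\preceq(1+7t_0/\beta)B$. □

We can now pass from a projection of a convex body to a section.

**Proposition 3.** *For every convex body $\Theta$ and every subspace $L$ of codimension $m$,*

$$\inf\{\lambda(\Theta\cap F):\ \operatorname{codim}F\le4m\}\le c\,\lambda(\Pi_L\Theta).$$

*Proof.* The cases $m=0$ and $4m\ge n$ are trivial, so we exclude them. Write $\Pi=\Pi_L$, and let $W(u)$ be the $m$-dimensional volume of $\Theta\cap(u+L^\perp)$. By Brunn's theorem, $W^{1/m}$ is concave on $\Pi\Theta$. Let $u_0$ maximize $W$, and put $D=(u_0+\Pi\Theta)/2$. Then

$$\lambda(D)=4\lambda(\Pi\Theta),\qquad W\ge2^{-m}\max W\quad\text{on }D. \tag{21}$$

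*Step 1: a density on $D$.* Let $\psi$ be the first eigenfunction of $D$. Over $b\in L$ and positive definite $B$ on $L$, maximize

$$\log\int\psi^2(u)\,e^{-(u-b)^TB(u-b)/2}\,du+\tfrac14\log\det B.$$

The function $\psi$ is bounded and has bounded support. The integral is therefore at most a fixed multiple of $\prod\min(1,\beta_i^{-1/2})$, where $\beta_i$ are the eigenvalues of $B$. So a maximizing sequence keeps all $\beta_i$ away from $0$ and $\infty$, and then it also keeps $b$ bounded. The maximum is attained.

Let $f$ be the normalized integrand at the maximum. It is $B$-log-concave. The first-order conditions say that it has mean $b$ and covariance $(2B)^{-1}$.

For smooth $g$, the eigenvalue equation gives

$$\int|\nabla(\psi g)|^2=\lambda(D)\int\psi^2g^2+\int\psi^2|\nabla g|^2.$$

Take for $g$ the square root of the Gaussian factor. With the Cramér–Rao inequality, we obtain

$$2\operatorname{tr}B\le\operatorname{tr}J(f)=4\lambda(D)+\int|B(u-b)|^2f(u)\,du=4\lambda(D)+\tfrac12\operatorname{tr}B.$$

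Consequently,

$$\operatorname{tr}B\le\tfrac83\lambda(D). \tag{22}$$

*Step 2: lifting to $\Theta$.* Let $X$ have density proportional to $f(\Pi x)\mathbf 1_\Theta(x)$. It is $\tilde B$-log-concave, where $\tilde B=\Pi B\Pi$. By (21), the density of $\Pi X$ is at most $2^mf$.

Put $C=\operatorname{Cov}X$ and $C_L=\operatorname{Cov}\Pi X$. Let $\eta$ be the $m$-th smallest eigenvalue of $(2B)^{1/2}C_L(2B)^{1/2}$ on $L$. Project $(2B)^{1/2}\Pi X$ onto the eigenvectors of the $m$ smallest eigenvalues. The resulting vector has covariance at most $\eta I$.

The image of $f$ under the same map has covariance $I$, so its density is at most $c_0^m$ by (19). The projected vector therefore has density at most $(2c_0)^m$. The left side of (19) now gives $(2\pi e\eta)^{-m/2}\le(2c_0)^m$, that is, $\eta\ge1/(4t_0)$.

It follows that $C_L^{-1}\preceq8t_0B$ on a subspace of $L$ of dimension at least $n-2m$. For $u$ in this subspace, put $x=CC_L^{-1}u$. Then $\Pi x=u$ and

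$$x^TC^{-1}x=u^TC_L^{-1}u\le8t_0\,x^T\tilde Bx.$$

These vectors $x$ form a subspace of $\mathbb R^n$ of codimension at most $2m$.

*Step 3: choosing a section.* Apply Proposition 2 with $k=2m$ and $\beta=1/(8t_0)$. It gives a density $w^2$ on $\Theta$ whose Fisher information is at most $c\tilde B$ on a subspace $F_0$ of codimension at most $4m$. Taking the trace over $F_0$ and using (21) and (22), we find

$$4\int|\Pi_{F_0}\nabla w|^2\le c\operatorname{tr}B\le c\,\lambda(\Pi\Theta).$$

Since $\Theta$ is convex, $w$ is an $H^1$-limit of smooth functions supported in its interior. The Rayleigh inequality on each translate of $F_0$, followed by Fubini's theorem, gives

$$\inf_y\lambda(\Theta\cap(y+F_0))\le\int|\Pi_{F_0}\nabla w|^2.\qquad\square$$

*Proof of Theorem 2.* By scaling, assume $\epsilon=1$.

Let $\mu$ be least favourable. Let $L$ be spanned by the eigenvectors of $J_\mu$ with eigenvalues at most $1/8$, and let $J_L$ be the restriction of $J_\mu$ to $L$. Then

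$$\operatorname{codim}L\le8(\operatorname{tr}J_\mu-\operatorname{tr}J_L).$$

By rule (a), $\Pi_LY=\Pi_L\theta+\Pi_L\xi$ has Fisher information at most $J_L$. Apply Theorem 1 in $L$, with $q=1/8$, and then (6). This gives $4\lambda(\Pi_L\Theta)\le8\operatorname{tr}J_L$, an inequality which is trivial if $L=\{0\}$. Adding the two bounds and using (7), we get $P_1\le8\Delta_1$.

The inequality $\Delta_1\le V_1$ is (8).

For a section $\Theta\cap F$, take its squared first eigenfunction as a prior, and let $J_F$ be its Fisher information within $F$. This prior has dispersion $C=J_F^{-1}\oplus0$, and

$$\Phi(C)\le\operatorname{codim}F+\operatorname{tr}J_F=\operatorname{codim}F+4\lambda(\Theta\cap F).$$

Thus $V_1\le S_1$. Finally, $S_1\le cP_1$ by Proposition 3. □

*Proof of Theorem 3(i).* For the last inequality in (17), we cut off a Gaussian prior with a cosine factor, as suggested by the priors in [2]. Let $\mathbf E\|A\xi\|^2\le1$ and put

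$$w(x)=\cos\min\Big(\frac{\|Ax\|}{\sqrt2},\frac\pi2\Big).$$

Then $\mathbf Ew(\xi)^2\ge1-\frac12\mathbf E\|A\xi\|^2\ge\frac12$. For $|z|=1$, Jensen's inequality gives $\|Az\|\le1$, so $(\partial_zw)^2\le(1-w^2)/2$ almost everywhere. If $\gamma$ is the standard Gaussian density, integration by parts yields

$$4\int\big(\partial_z(w\sqrt\gamma)\big)^2=\int\big\{4(\partial_zw)^2+(2-\langle z,x\rangle^2)w^2\big\}\gamma\le2.$$

A vector $\zeta$ with density proportional to $w^2\gamma$ therefore has $J(\zeta)\preceq4I$. The vector $\sqrt2A\zeta/\pi$ lies in $\Theta$ and has dispersion $AA^T/(2\pi^2)$. By (9), $V_\epsilon\le2\pi^2G_\epsilon$.

For the first inequality, let $\theta$ have a least favourable law $\mu$, and put $\Gamma=J_\mu^{-1}\succeq\Sigma$. We increase the noise covariance to $\Gamma$ and consider

$$Y'=\theta+\Gamma^{1/2}\xi,\qquad J'=J(Y').$$

The vector $Y'$ is distributed as $Y$ plus an independent $N(0,\Gamma-\Sigma)$ vector. Hence $J'\preceq(2\Gamma-\Sigma)^{-1}$ by rule (b). Put

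$$U=\Gamma^{-1/2}\Sigma\Gamma^{-1/2},\qquad M=I-\Gamma^{1/2}J'\Gamma^{1/2}.$$

Since $0\preceq U\preceq I$, we have $M\succeq I-(2I-U)^{-1}\succeq\frac12(I-U)$. Using $(M-I/2)^2\succeq0$, we obtain

$$M^2\succeq M-\tfrac14I\succeq\tfrac14I-\tfrac12U. \tag{23}$$

Let $p'$ be the density of $Y'$, and let $m(y)=y+\Gamma\nabla\log p'(y)$ be the posterior mean. The function

$$f(x)=\int m(\theta+\Gamma^{1/2}x)\,d\mu(\theta)$$

takes values in $\Theta$. By Gaussian integration by parts,

$$A:=\mathbf Ef(\xi)\xi^T=(I-\Gamma J')\Gamma^{1/2}=\Gamma^{1/2}M.$$

Definition (16) gives $\mathbf E\|A\xi\|^2\le K^2$, so $A/K$ is allowed in the definition of $G_\epsilon$. By (23),

$$J_\mu^{-1}=\Gamma\preceq4AA^T+2\Sigma\preceq4K^2\big(AA^T/K^2+\Sigma\big).$$

Inverting and using (7), we conclude that $\Delta_\epsilon\ge G_\epsilon/(4K^2)$. □

*Proof of Theorem 3(ii).* We construct a very flat image of the $l_1$-ball which lies close to a cube. As in the classical proof that $L_1$ is not K-convex, the construction uses Riesz products.

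Choose $e_\omega\in\mathcal X$, indexed by $\omega\in\{-1,1\}^d$, such that

$$\tfrac12\sum_\omega|b_\omega|\le\Big\|\sum_\omega b_\omega e_\omega\Big\|_{\mathcal X}\le\sum_\omega|b_\omega|.$$

Index the coordinates of $\theta$ by subsets $T\subset\{1,\dots,d\}$, and write $\omega_T=\prod_{i\in T}\omega_i$. Put $x_T=a_T2^{-d}\sum_\omega\omega_Te_\omega$. Then $\sum\theta_Tx_T=\sum b_\omega e_\omega$ exactly when

$$\theta_T=a_T^{-1}\sum_\omega b_\omega\omega_T\quad\text{for all }T.$$

Take $\epsilon^2=1/d$. For singletons $T$, let $a_T=\sigma_T=1$. For all other $T$, let $a_T=a$ and $\sigma_T^2=\epsilon^2/N$, where $a$ will be large. The singleton coordinates form the vector $u=\sum b_\omega\omega\in\mathbb R^d$, and $\epsilon^2\tau\le d\epsilon^2+\epsilon^4$.

*Upper bound for $\Delta_\epsilon$.* Let $u_1,\dots,u_d$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Set

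$$b_\omega=2^{-d}\prod_i(1+u_i\omega_i).$$

These numbers are nonnegative and sum to one, so they define a prior on $\Theta$. Under this prior, $\theta_T=a_T^{-1}\prod_{i\in T}u_i$.

As $a\to\infty$, the joint law of $(u,Y)$ converges in total variation to the law in which all non-singleton observations are pure noise. Estimators of $u$ can be restricted to the cube, where the loss is bounded. Hence the Bayes risk for $u$ converges, and by the van Trees inequality its limit is at least $d\epsilon^2-\pi^2d\epsilon^4$. For sufficiently large $a$,

$$\Delta_\epsilon\le(\pi^2d+2)\epsilon^4\le12d\epsilon^4. \tag{24}$$

*Lower bound for $V_\epsilon$.* A real random variable $Z$ with dispersion $v>0$ has a density $g$ with $\sup g\le\frac12\int|g'|\le1/(2\sqrt v)$. Consequently,

$$\mathbf E|Z|\ge\frac1{4\sup g}\ge\frac{\sqrt v}2.$$

Let $C$ be a dispersion of any prior on $\Theta$, and let $\tilde C$ be the corresponding dispersion of $(b_\omega)$. Write $\tilde C$ as the Gram matrix of vectors $v_\omega$. By rule (a) and the preceding inequality,

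$$\sum_\omega|v_\omega|\le2\sum_\omega\mathbf E|b_\omega|\le4.$$

The singleton block of $C$ is $C_u=BB^T$, where $B=\sum_\omega\omega v_\omega^T$. By the triangle inequality for the nuclear norm, the singular values $s_1,\dots,s_d$ of $B$ satisfy $\sum s_i\le4\sqrt d$.

The singleton block of $(C+\Sigma)^{-1}$ dominates $(C_u+\epsilon^2I)^{-1}$. Therefore, by Jensen's inequality,

$$\Phi(C)\ge\epsilon^4\sum_{i=1}^d(s_i+\epsilon)^{-2}\ge\frac{\epsilon^4d^3}{(4\sqrt d+d\epsilon)^2}=\frac{d^2\epsilon^4}{25}.$$

Together with (24), this proves (ii). The final assertion of the theorem follows from (i), (ii) and Pisier's theorem. □

*Proof of Corollary 2.* Put $R_n=\epsilon^2\sum_{k>n}\sigma_k^2$. Padding a matrix with zeros shows that $G_\epsilon(\Theta_n)+R_n$ is nonincreasing, so the limit exists.

The first $n$ coordinates of any $\theta\in\Theta$ belong to $b\Theta_n$, and the remaining ones can be estimated by $Y_k$. Hence

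$$r_\epsilon(\Theta_n)\le r_\epsilon(\Theta)\le r_\epsilon(b\Theta_n)+R_n,$$

or equivalently,

$$\Delta_\epsilon(b\Theta_n)\le\Delta_\epsilon(\Theta)\le\Delta_\epsilon(\Theta_n)+R_n.$$

By (9), $G_\epsilon(b\Theta_n)\ge b^{-2}G_\epsilon(\Theta_n)$. Apply (17) and let $n\to\infty$. □

## References

[1] T. Allard, *Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem*, arXiv:2510.22441.

[2] E.N. Belitser and B.Y. Levit, *On minimax filtering over ellipsoids*, Math. Methods Statist., 4 (1995), pp. 259–273.

[3] P.E. Berkhin and B.Y. Levit, *Second-order asymptotically minimax estimates for the mean of a normal population*, Problems Inform. Transmission, 16 (1980), pp. 212–229.

[4] P.J. Bickel, *Minimax estimation of the mean of a normal distribution when the parameter space is restricted*, Ann. Statist., 9 (1981), pp. 1301–1309.

[5] S.G. Bobkov, *On Milman's ellipsoids and M-position of convex bodies*, Contemp. Math., 545 (2011), pp. 23–33.

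[6] H.J. Brascamp and E.H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal., 22 (1976), pp. 366–389.

[7] L.D. Brown, *Admissible estimators, recurrent diffusions, and insoluble boundary value problems*, Ann. Math. Statist., 42 (1971), pp. 855–903.

[8] M.J. Colbrook and G. Stepaniants, *An affine reverse Faber–Krahn inequality via information decay*, arXiv:2611.02279.

[9] D.L. Donoho, R.C. Liu and B. MacGibbon, *Minimax risk over hyperrectangles, and implications*, Ann. Statist., 18 (1990), pp. 1416–1437.

[10] R.D. Gill and B.Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli, 1 (1995), pp. 59–79.

[11] P.J. Huber, *Robust Statistics*, Wiley, New York, 1981.

[12] A. Juditsky and A. Nemirovski, *Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss*, Ann. Statist., 46 (2018), pp. 1603–1629.

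[13] B. Klartag and J. Lehec, *Affirmative resolution of Bourgain's slicing problem using Guan's bound*, Geom. Funct. Anal., 35 (2025).

[14] B.Y. Levit, *On asymptotic minimax estimates of the second order*, Theory Probab. Appl., 25 (1980), pp. 552–568.

[15] M. Neykov, *On the minimax rate of the Gaussian sequence model under bounded convex constraints*, arXiv:2201.07329.

[16] M.S. Pinsker, *Optimal filtering of square integrable signals in Gaussian white noise*, Problems Inform. Transmission, 16 (1980), pp. 120–133.

[17] G. Pisier, *Holomorphic semi-groups and the geometry of Banach spaces*, Ann. of Math., 115 (1982), pp. 375–392.

[18] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[19] *A quantitative reverse Hargé inequality and applications in convex geometry*, preprint, arXiv:2612.43060.
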